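# The Exact Worst-Case Error of Multiple Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiple clustering quantizes data by intersecting $m$ Voronoi partitions with $n$ centers each. In this paper, its worst-case error relative to one optimal clustering with $N$ centers is determined exactly, over all distributions on unit spheres of all dimensions, as $m\to\infty$ and $(\log N)/m$ converges. Random centers that ignore the data approach the limit, and centers fitted to the data cannot beat it. For $n=2$, the root mean squared error exceeds the optimum by at most $\frac{\pi}{2}\frac{\log N}{m}+o(1)$, and the constant is sharp. For large $n$ and $N=(n^m)^\theta$ with $\theta<1$, an optimal error $D$ becomes $D^{1-\theta}$, up to a factor of two. Both guarantees extend from the sphere to arbitrary distributions under a fourth moment bound.

## 1. Introduction

Accurate quantization of high-dimensional data typically takes exponentially many centers (Gersho & Gray, 1992; Graf & Luschgy, 2000). Liang (n.d.) proposed to describe a point by its labels in several small clusterings instead. For a mixture of $k$ separated cubes in $\mathbb R^d$, he showed that $d$ clusterings with $2k$ centers each come within a factor $2\pi e/3$ of the best $2^dk$ centers when $d$ is large. That proof uses the product structure of the cube. It leaves open what accuracy can be guaranteed for data with no such structure.

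Random hyperplane hashing (Charikar, 2002), product quantization (Jégou et al., 2011) and comparison-limited quantization (Chataignon & Rini, 2021) are all multiple clusterings. Exact errors of hyperplane encoders are known for independent or Gaussian coordinates (Barbier et al., 2019; Shevchenko et al., 2023). Other guarantees for structured quantizers are stated in terms of ambient or intrinsic dimension (Dasgupta & Freund, 2009; Zandieh et al., 2025; Fang et al., 2026), or of the geometry of the support (Plan & Vershynin, 2014; Dirksen et al., 2022). The closest work concerns arbitrary priors in compressed sensing. Jalal et al. (2021) recover a signal to within a constant multiple of an approximate covering radius from linear measurements, and Ma et al. (2026) give upper and lower bounds by approximate covering numbers for noisy one-bit measurements. To our knowledge, the exact loss against the optimal $N$ centers was not known for any $n$.

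We determine this loss for every $n$. The worst case over all distributions on the sphere reduces to an entropy equation for partitions of Gaussian space (Theorem 3.1). We solve the equation for $n=2$ and for $n\to\infty$ (Theorem 3.2), and then remove the restriction to the sphere (Theorem 3.3). The simplest form of the guarantee holds without any limit: on the sphere, $O(\varepsilon^{-1}\log N)$ centers in total come within $\varepsilon$ of the optimal $N$ centers (Proposition 3.4).

## 2. Clustering and Quantization

This section fixes notation. Let $X$ be a random vector in $\mathbb R^d$ with distribution $P$. Only squared error is considered. Logarithms are natural, $\mathrm{Ent}$ is Shannon entropy, $h_2$ is binary entropy and $I$ is mutual information. Matrices carry the Frobenius norm. The symbols $\xi,\xi'$ denote independent standard Gaussian vectors, and $\varphi,\Phi$ are the standard normal density and distribution function.

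**Definition** An **$n$-centers** is a set $\alpha\subset\mathbb R^d$ of at most $n$ points. The point of $\alpha$ nearest to $x$ is $h(x,\alpha)$, with ties broken by a fixed rule. The **$n$-th clustering error** is
$$U_n(P)=\inf_\alpha E\|X-h(X,\alpha)\|^2 .$$
The infimum is attained (Pollard, 1982).

**Definition** The **error of an observation** $O$ is $\mathrm{mmse}(X\mid O)=E\|X-E[X\mid O]\|^2$.

We use the following standard bound, obtained by applying Jensen's inequality to $e^{\langle a,\xi\rangle}$. For every event $\Omega$ of positive probability,
$$\|E[\xi\mid\Omega]\|^2\le 2\log(1/\Pr[\Omega]).\tag{1}$$

## 3. Multiple Clustering

We first define the error of a multiple clustering and the Gaussian quantities that govern it. The main theorem follows, and its supporting lemmas are in the appendix.

**Definition** An **$m$ fold $n$-centers** is a list $\mathscr A=(\alpha_1,\dots,\alpha_m)$ of $n$-centers. Its label $J(x)\in\{1,\dots,n\}^m$ lists the indices of the points $h(x,\alpha_i)$. The **$m$ fold $n$-th clustering error** is
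$$U_n^m(P)=\inf_{\mathscr A}\ \mathrm{mmse}(X\mid J(X)).$$

This is the quantity $E\frac12\|X-Y\|^2$ of Liang (n.d.), read with $Y$ drawn from $P$ conditioned on the cell of $X$. Cells are thus weighted by their mass, and $U_n^1=U_n$.

**Definition** An **affine $n$-partition** labels $x$ by $\arg\max_j(\langle a_j,x\rangle-b_j)$, for at most $n$ distinct affine functions. An **$n$-template** $\mathscr B$ is a list of $q$ affine $n$-partitions of $\mathbb R^p$, where $p$ and $q$ are arbitrary. It is **conical** if all $b_j$ vanish, and **trivial** if only one of its cells has interior points. Its label is again written $J$, and
$$\gamma_j(y,v)=\Pr[J(y+\sqrt v\,\xi')=j].$$

Every multiple clustering is a template, and all cells of a template are convex up to their boundaries.

**Definition** The **entropy profile** of $\mathscr B$ is
$$H_{\mathscr B}(v)=\frac1q\,\mathrm{Ent}\Big(J\big(\sqrt{1-v}\,\xi+\sqrt v\,\xi'\big)\,\Big|\,\xi\Big),\qquad 0\le v\le1 .$$
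For $\beta\ge0$ and $0\le D\le1$, put
$$F_{\mathscr B}(D,\beta)=\max\{u\in[0,1]:H_{\mathscr B}(u)\le H_{\mathscr B}(D)+\beta\},\qquad W_n(D,\beta)=\inf_{\mathscr B}F_{\mathscr B}(D,\beta),$$
where the infimum is over $n$-templates. For $D>1$, put $F_{\mathscr B}=1$.

The profile is the uncertainty per label when a fraction $v$ of the variance is unknown. The equation $H(u)-H(D)=(\log N)/m$ says that the labels carry just enough information to identify one of $N$ centers, and so to lower the error from $u$ to $D$.

**Theorem 3.1** *Let $n\ge2$, $0<D<1$ and $\beta>0$. Let $N=N(m)$ satisfy $(\log N)/m\to\beta$. Then*
$$\lim_{m\to\infty}\ \sup\big\{U_n^m(P):\ d\ge1,\ P(S^{d-1})=1,\ U_N(P)\le D\big\}=W_n(D,\beta).$$
*The upper bound is approached by random centers chosen independently of $P$.*

**Proof** *Upper bound.* Replacing the slopes $a_j$ of a template by $(a_j,\delta e_j)\in\mathbb R^{p+n}$ changes each $H_{\mathscr B}(v)$ by $o(1)$ as $\delta\to0$. So it suffices to prove the bound $F_{\mathscr B}(D,\beta)$ for a nontrivial template in which each partition has linearly independent slopes. If $d<p$, a coordinate grid has error $o(1)$. Assume $d\ge p$.

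Draw $\lfloor m/q\rfloor$ independent standard Gaussian $p\times d$ matrices $G_t$, and use the labels $J(G_tx)$. They consist of at most $m$ affine partitions of $\mathbb R^d$, each of which almost surely has linearly independent slopes $a_j'=G_t^\top a_j$. Choose $z$ with $\langle z,a_j'\rangle=b_j-\|a_j'\|^2/2$ for all $j$. The partition is then the Voronoi partition of the centers $z+a_j'$.

Let $\alpha$ be an optimal $N$-centers and $Q=h(X,\alpha)$. By Lemma A.3, the expected error of the random centers is at most
$$E\,F_{\mathscr B}\big(\|X-Q\|^2,(\log N)/m\big)+o(1).$$
By Lemma A.1, $F_{\mathscr B}$ is uniformly continuous, and concave and nondecreasing in its first argument. So the last expression is at most $F_{\mathscr B}(D,\beta)+o(1)$.

*Lower bound.* Write $W=W_n(D,\beta)$. Theorem 3.2(b), which is proved independently, gives $W>D$. Fix $U\in(D,W)$ and $D'\in(DU/W,D)$. Every template has $H_{\mathscr B}(W)-H_{\mathscr B}(D)\le\beta$, and $H_{\mathscr B}$ is convex in $\log v$ by Lemma A.1. Therefore
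$$\sup_{\mathscr B}\big[H_{\mathscr B}(U)-H_{\mathscr B}(D')\big]\le\frac{\log(U/D')}{\log(W/D)}\,\beta<\beta_1<\beta$$
for some $\beta_1$. Put $d=m^8$. We work on the sphere of radius $\sqrt d$ and divide errors by $d$ at the end. By adding remote centers, we may assume that each $\alpha_i$ has exactly $n$ points.

*Step 1: a Gaussian model.* Let $A,B,Z$ be independent centered Gaussian vectors with covariances $(1-U)I_d$, $(U-D')I_d$ and $D'I_d$. Put
$$X=A+B+Z,\qquad \tilde X=\sqrt d\,X/\|X\|.$$
Let $\langle u_l,x\rangle=t_l$, $l\le M\le mn^2$, be the oriented bisectors of pairs of centers within the sets $\alpha_i$, with $\|u_l\|=1$. Call $(A,B,Z)$ *good for $\mathscr A$* if, for all $l$,
$$|\langle u_l,X\rangle-t_l|>2m^{-2},\qquad|\langle u_l,X-\tilde X\rangle|\le m^{-2},$$
and also
$$\gamma_{J(X)}(A+B,D')\le e^{m\beta_1}\gamma_{J(X)}(A,U).\tag{2}$$
Since $X$ is standard Gaussian, $E\|X-\tilde X\|^2\le2$ and $E\langle u_l,X-\tilde X\rangle^2\le2/d$. The first two conditions therefore fail with probability $O(1/m)$. By Lemma A.4, (2) fails with probability $o(1)$, uniformly in $\mathscr A$.

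*Step 2: finitely many competitors.* Truncate each $t_l$ to $[-2\sqrt d,2\sqrt d]$. Divide the space of parameters $(u_l,t_l)_{l\le M}$ into boxes of side $1/(4m^2d)$, and choose one representative $\mathscr A^\circ$ in each occupied box. There are $\exp(O(m^9\log m))$ representatives.

On the sphere, the truncated affine functions of $\mathscr A$ and of its representative differ by less than $m^{-2}$. Truncation does not change their signs there. Hence
$$J(\tilde X)=J^\circ(X)\quad\text{whenever }(A,B,Z)\text{ is good for }\mathscr A^\circ.\tag{3}$$

*Step 3: the distribution.* Put $N_1=m^{10}$ and $N_2=\lfloor N/N_1\rfloor$. Draw independent copies $A_a$ of $A$ and $B_{ab}$ of $B$, for $a\le N_1$ and $b\le N_2$. From now on let $X=A_a+B_{ab}+Z$, with $(a,b)$ uniform. The copies can be fixed so that:

1. for every representative, $(A_a,B_{ab},Z)$ is good with probability $1-o(1)$, uniformly;
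2. $|\langle B_{ab},B_{ab'}\rangle-(U-D')d\,1_{b=b'}|\le d/m$ for all $a,b,b'$;
3. $E\|X-\tilde X\|^2\le m$.

Indeed, the failure probability in item 1 is an average of $N_1$ independent $[0,1]$-valued variables with mean $o(1)$. By Hoeffding's inequality, it exceeds its mean by $m^{-1/4}$ with probability at most $\exp(-2m^{19/2})$. This permits a union bound over representatives. Item 2 fails with probability at most $2N^2e^{-cm^6}$ by Bernstein's inequality, and item 3 fails with probability at most $2/m$.

Let $P$ be the law of $\tilde X$. The centers $A_a+B_{ab}$ show that $U_N(P)\le(D'+o(1))d\le Dd$.

*Step 4: the labels do not reveal $b$.* Fix any $\mathscr A$ and write $J^\circ=J^\circ(X)$. We use the information-density argument of Verdú & Han (1994). For any guess $\hat b(a,J^\circ)$, item 1 and (2) give
$$\Pr[\hat b=b]\le o(1)+\frac1{N_1N_2}\sum_{a,j}e^{m\beta_1}\gamma^\circ_j(A_a,U)=o(1)+\frac{e^{m\beta_1}}{N_2}=o(1).$$
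So the largest posterior probability of a value of $b$ has expectation $o(1)$. Expanding the square and using item 2 gives
$$E\|E[B_{ab}\mid a,J^\circ]\|^2=o(d).$$
By (1), $E\|E[Z\mid a,J^\circ]\|^2\le2m\log n=o(d)$. Therefore
$$\mathrm{mmse}(X\mid J^\circ)\ge\mathrm{mmse}(B_{ab}+Z\mid a,J^\circ)=(U-o(1))d .$$

By item 3, the same bound holds for $\mathrm{mmse}(\tilde X\mid J^\circ)$. Replacing $J^\circ$ by $J(\tilde X)$ changes this error by at most $4d\Pr[J^\circ\ne J(\tilde X)]$, which is $o(d)$ by (3). All estimates are uniform in $\mathscr A$. Let $U\uparrow W$. ∎

The abrupt failure in Step 4 is of the "all-or-nothing" kind studied by Reeves et al. (2019). We now evaluate $W_n$.

**Theorem 3.2** *Let $0<D<1$.*

*(a) For $n=2$, a single hyperplane through the origin is an optimal template. With $\xi$ one-dimensional and $H_*(v)=E\,h_2\big(\Phi(\xi\sqrt{(1-v)/v})\big)$,*
$$W_2(D,\beta)=H_*^{-1}\big(\min\{\log2,\ H_*(D)+\beta\}\big).$$
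*Moreover $\sqrt{W_2(D,\beta)}\le\sqrt D+\frac\pi2\beta$, and $\pi/2$ is the smallest constant valid for all $D$ and $\beta$.*

*(b) If $\beta\ge\log n$, then $W_n(D,\beta)=1$. For $0<\theta<1$, put*
$$w(D,\theta)=\inf_{s>0}\frac{(1+sD)(1+s)^\theta-1}{s}.$$
*Then $W_n(D,\theta\log n)\ge\min\{1,w(D,\theta)\}$ for every $n$, and conical templates attain this value in the limit $n\to\infty$. Also*
$$D^{1-\theta}\le w(D,\theta)\le\min\{2D^{1-\theta},\ D+\theta\}.$$

**Proof** (a) Let $g(t)=\varphi(t)^2/(\Phi(t)\Phi(-t))$. This function is even. It is log-concave because $-(\log\Phi)''\le1$.

A 2-template consists of at most $q$ distinct hyperplanes $\langle u_i,x\rangle=t_i$ with unit normals. Use the formula for $H'_{\mathscr B}$ in Lemma A.1, and apply Lemma A.5 to $\xi'$ conditionally on $\xi$. This gives
$$qH_{\mathscr B}'(v)\le\frac1{2v}\sum_iE\,g\Big(\frac{t_i-\sqrt{1-v}\,\langle u_i,\xi\rangle}{\sqrt v}\Big),$$
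with equality for one hyperplane. Each summand is an even log-concave function of $t_i$, so it is largest at $t_i=0$. Thus $H_{\mathscr B}'\le H_*'$, which proves the formula.

Comparing the Gaussian measures of a square and its inscribed disc gives $4\Phi(t)\Phi(-t)\le e^{-t^2/2}$. So $g(t)\ge\frac2\pi e^{-t^2/2}$, and
$$H_*'(v)\ge\frac1{\pi\sqrt v},$$
with equality at $v=1$. Integration proves the inequality. Taking $D$ near 1 and $\beta$ near 0 proves sharpness.

(b) The first claim holds because $H_{\mathscr B}(1)\le\log n$. Now suppose $u=F_{\mathscr B}(D,\theta\log n)<1$, and write $H=H_{\mathscr B}$. Then $H(u)-H(D)=\theta\log n\ge\theta H(1)$.

By Lemma A.1, $r=1/H'$ is concave and strictly increasing. Let $r_0$ be the affine function that agrees with $r$ at $D$ and $u$. Then $H'\le1/r_0$ on $[D,u]$, and $H'\ge1/r_0>0$ on the rest of $(0,1]$. Since $H'$ is integrable, $r_0(0)>0$. So $r_0$ is proportional to $1+sv$ for some $s>0$, and
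$$\theta\le\frac{\int_D^uH'}{\int_0^1H'}\le\frac{\int_D^u1/r_0}{\int_0^11/r_0}=\frac{\log\frac{1+su}{1+sD}}{\log(1+s)} .$$
Rearranging gives $u\ge w(D,\theta)$.

For the converse, fix $s>0$. The sphere $S^{p-1}$ can be covered by $(1+s)^{p/2+o(p)}$ caps whose angular radius has squared cosine $s/(1+s)$ (Wyner, 1967). So $n$ caps suffice for some $p=(2+o(1))\log n/\log(1+s)$. Use their centers $a_j$ as the slopes of a conical template with $q=1$. Then
$$2H'(1)=E\|E[\xi'\mid J(\xi')]\|^2\ge\big(E\langle a_{J(\xi')},\xi'\rangle\big)^2\ge\frac{p\,s_n}{1+s_n}$$
for a sequence $s_n\to s$. Since $r'\ge2/p$, we get $r(v)\le\frac2p(v+1/s_n)$. Integrating $1/r$ gives
$$1+s_nF_{\mathscr B}(D,\theta\log n)\le(1+s_nD)\,n^{2\theta/p}.$$
The right side tends to $(1+sD)(1+s)^\theta$, as required.

Finally, Hölder's inequality gives $1+sD^{1-\theta}\le(1+sD)^{1-\theta}(1+s)^\theta$, so $w\ge D^{1-\theta}$. The two upper bounds come from $1+s=1/D$ and from $s\to0$. ∎

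In particular, having as many possible labels as the reference clustering has centers, $n^m=N$, guarantees nothing. With twice as many bits and large $n$, the formula gives exactly $2\sqrt D-D$ for $D\le1/4$.

The optimal templates in both parts are conical, so the next theorem carries both guarantees off the sphere. Like the construction of Liang (n.d.), it places the centers in small groups around $k$ coarse centers.

**Theorem 3.3** *Fix a nontrivial conical $n$-template $\mathscr B$, an integer $k\ge1$ and $K\ge1$. There is a sequence $\varepsilon_m\to0$ with the following property. Let $P$ be a distribution on any $\mathbb R^d$, and let $\alpha_0$ be a $k$-centers whose nearest point to $X$ is almost surely unique. Put $R=X-h(X,\alpha_0)$, and suppose that $0<\sigma^2=E\|R\|^2<\infty$ and $E\|R\|^4\le K\sigma^4$. Then for all $N$,*
$$U_{kn}^m(P)\le\sigma^2\Big[F_{\mathscr B}\Big(\frac{U_N(P)}{\sigma^2},\frac{\log N}m\Big)+\varepsilon_m\Big].$$
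*In particular, for the single hyperplane template,*
$$\sqrt{U_{2k}^m(P)}\le\sqrt{U_N(P)}+\Big(\frac\pi2\,\frac{\log N}m+\sqrt{\varepsilon_m}\Big)\sigma .$$

**Proof** Scale so that $\sigma=1$. One clustering is $\alpha_0$ itself, and it reveals $x_0=h(X,\alpha_0)$. This already settles the case $N\ge n^m$, so assume $N<n^m$. Fix $\eta\in(0,1)$, and let $\rho$ be $\|R\|$ clipped to $[\eta,1/\eta]$.

We estimate the length with affine hyperplanes, following Knudson et al. (2016). For each $y\in\alpha_0$, use $\lfloor\sqrt m\rfloor$ hyperplanes $\langle z,x-y\rangle=1$ with independent standard Gaussian vectors $z$. Given $X$, those with $y=x_0$ yield independent bits of mean $\Phi(-1/\|R\|)$. They give an estimate $\hat\rho\in[\eta,1/\eta]$ with $E(\hat\rho-\rho)^2=o(1)$, uniformly in $P$.

The remaining $m-o(m)$ clusterings estimate $X'=R/\|R\|$, defined as any fixed unit vector when $R=0$. For each Gaussian matrix $G_t$ and each partition of $\mathscr B$, use the centers $y+\delta G_t^\top a_j$ with $y\in\alpha_0$. As $\delta\to0$, these almost surely reveal $J(G_tX')$ when $R\neq0$. Our estimate of $R$ will be bounded, so by dominated convergence we may use the limiting labels.

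Let $c$ be the nearest point to $X$ in an optimal $N$-centers. Let $\bar\rho$ be $\rho$ rounded up to a multiple of $1/m$, and put $Q=(c-x_0)/\bar\rho$. Then $Q$ has at most $kN(m/\eta+1)$ values. On the event $\Omega=\{\eta\le\|R\|\le1/\eta\}$,
$$\|X'-Q\|\le\frac{\|X-c\|}{\|R\|}+\frac1{m\eta}.$$
Let $\hat X'$ be the estimate from Lemma A.3. Since $\|\hat X'\|\le1$ and $E[(\|R\|+\rho)^21_{\Omega^c}]\le4(1+K)\eta^2$,
$$E\|R-\hat\rho\hat X'\|^2\le E\Big[1_\Omega\|R\|^2F_{\mathscr B}\Big(\frac{\|X-c\|^2}{\|R\|^2},\frac{\log N}m\Big)\Big]+4(1+K)\eta^2+o(1).$$
Apply Jensen's inequality under the probability measure $\|R\|^2dP$, and let $\eta\to0$ slowly. The last claim follows from $H_*'(v)\ge1/(\pi\sqrt v)$. ∎

The additive form of the hyperplane bound holds for every finite $m$. Its proof is a chain rule argument of the type used by Yang & Barron (1999).

**Proposition 3.4** *For all $m,N,d$ and every $P$ on $S^{d-1}$,*
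$$U_2^m(P)\le U_N(P)+\frac{\pi\log N}{m+1},$$
*and $\pi$ cannot be replaced by a smaller constant.*

**Proof** Let $z_1,z_2,\dots$ be independent standard Gaussian vectors and $O_t=(z_i,\operatorname{sign}\langle z_i,X\rangle)_{i\le t}$. Let $C$ be the nearest point to $X$ in an optimal $N$-centers. Put $\mu_t=E[X\mid O_t]$, $\mu_t'=E[X\mid O_t,C]$ and
$$\Delta(z)=E[\operatorname{sign}\langle z,X\rangle\mid O_t,C]-E[\operatorname{sign}\langle z,X\rangle\mid O_t].$$
Averaging over a standard Gaussian $z$ gives $E_z[z\Delta(z)]=\sqrt{2/\pi}\,(\mu_t'-\mu_t)$. For $0\le t\le m$, the inequalities of Pinsker and Bessel give
$$I(C;O_{t+1}\mid O_t)\ge\tfrac12E\Delta(z_{t+1})^2\ge\tfrac1\pi E\|\mu_t'-\mu_t\|^2\ge\tfrac1\pi\big(U_2^m(P)-U_N(P)\big).$$
The left sides sum to at most $\log N$. Sharpness follows from Theorems 3.1 and 3.2(a), since $H_*'(1)=1/\pi$. ∎

## 4. Conclusion

Multiple clustering achieves guaranteed accuracy with exponentially fewer centers without any product structure in the data, and its exact worst-case error is $W_n$. As in the original proposal, only the centers are counted, and the cost of computing the cell means is not addressed. For fixed $n\ge3$, the value $W_n$ is given by a Gaussian variational formula, and we have not shown that one partition ($q=1$) attains it.

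## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116, 2019.

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

Bubeck, S. and Eldan, R. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015. arXiv:1412.1587.

Charikar, M. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

Chataignon, J. and Rini, S. Comparison-limited vector quantization. arXiv:2105.14464, 2021.

Dasgupta, S. and Freund, Y. Random projection trees for vector quantization. *IEEE Trans. Inform. Theory* 55, 2009.

Diaconis, P. and Freedman, D. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 1984.

Dirksen, S., Mendelson, S., and Stollenwerk, A. Sharp estimates on random hyperplane tessellations. arXiv:2201.05204, 2022.

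Fang, X., Mou, W., Yuan, Y., Kong, D., and Rudner, T. G. J. A unified rate-distortion perspective on vector, product, and scalar quantization. arXiv:2609.02107, 2026.

Gersho, A. and Gray, R. M. *Vector Quantization and Signal Compression*. Kluwer, 1992.

Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

Jalal, A., Karmalkar, S., Dimakis, A. G., and Price, E. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.

Jégou, H., Douze, M., and Schmid, C. Product quantization for nearest neighbor search. *IEEE Trans. PAMI* 33, 2011.

Knudson, K., Saab, R., and Ward, R. One-bit compressive sensing with norm estimation. *IEEE Trans. Inform. Theory* 62, 2016.

Liang, Y. Preliminary work on multiple clustering. Manuscript, Tsinghua University, n.d.

Ma, J., Wu, Y., and Liu, Z. Recovery guarantees for posterior sampling of one-bit compressed sensing. arXiv:2610.11834, 2026.

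Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

Plan, Y. and Vershynin, R. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51, 2014.

Pollard, D. Quantization and the method of k-means. *IEEE Trans. Inform. Theory* 28, 1982.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

Reeves, G. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.

Reeves, G., Xu, J., and Zadik, I. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

Shevchenko, A., Kögler, K., Hassani, H., and Mondelli, M. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *ICML*, 2023.

Toscani, G. A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI. arXiv:1410.2722, 2014.

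Verdú, S. and Han, T. S. A general formula for channel capacity. *IEEE Trans. Inform. Theory* 40, 1994.

Wyner, A. D. Random packings and coverings of the unit n-sphere. *Bell Syst. Tech. J.* 46, 1967.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

Zandieh, A., Daliri, M., Hadian, M., and Mirrokni, V. TurboQuant: online vector quantization with near-optimal distortion rate. arXiv:2504.19874, 2025.

## A. Appendix A

In Lemmas A.1–A.3, $\mathscr B$ is a fixed nontrivial $n$-template, $H=H_{\mathscr B}$ and $F=F_{\mathscr B}$. The first lemma is an analogue, for convex partitions, of the concavity of reciprocal Fisher information proved by Toscani (2014).

**Lemma A.1** *$H$ is continuous on $[0,1]$ and $H(0)=0$. For $0<v\le1$ and $J=J(\sqrt{1-v}\,\xi+\sqrt v\,\xi')$,*
$$qH'(v)=\frac1{2v}E\|E[\xi'\mid J,\xi]\|^2>0 .$$
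*The function $r=1/H'$ is concave and $r'\ge2q/p$. Moreover $H$ is convex in $\log v$, and $F$ is uniformly continuous on $[0,\infty)^2$ and concave and nondecreasing in $D$.*

**Proof** Continuity follows by bounded convergence, since cell boundaries are null. For each cell with interior points, put $\ell_j=\log\gamma_j$ and $S_j=-\nabla_y^2\ell_j$. The cell is convex, so $S_j\succeq0$ (Prékopa, 1973).

Up to constants and powers of $v$, the $y$-derivatives of $\ell_j$ of order at least two are cumulants of a Gaussian restricted to the cell. That measure is log-concave with covariance at most $vI_p$ (Brascamp & Lieb, 1976). So these derivatives are bounded in $y$, locally uniformly in $v>0$. This justifies the differentiations below.

For functions $\psi_j(y,v)$, let $\mathbb M[\psi]=E\sum_j(\gamma_j\psi_j)(\sqrt{1-v}\,\xi,v)$. Since $\partial_v\gamma_j=\frac12\Delta\gamma_j$,
$$\frac d{dv}\mathbb M[\psi]=\mathbb M[\mathcal L\psi],\qquad\mathcal L=\partial_v-\tfrac12\Delta-\nabla\ell\cdot\nabla .$$
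From $\partial_v\ell=\frac12\Delta\ell+\frac12\|\nabla\ell\|^2$ we obtain
$$\mathcal L\ell=-\tfrac12\|\nabla\ell\|^2,\qquad\mathcal LS=-S^2,\qquad\mathcal L\operatorname{tr}S^2=-2\operatorname{tr}S^3-\|\nabla S\|^2 .$$
Now $qH=\mathbb M[-\ell]$ and $\nabla\ell_j=v^{-1/2}E[\xi'\mid J(y+\sqrt v\,\xi')=j]$. This gives the formula for $H'$. It is positive because distinct convex cells have distinct centroids.

Put $\tau_i=\mathbb M[\operatorname{tr}S^i]$. Since $\sum_j\Delta\gamma_j=0$, we have $2qH'=\tau_1$. Also $\tau_1'=-\tau_2$ and $\tau_2'\le-2\tau_3$. By the Cauchy–Schwarz inequality and $S\succeq0$,
$$r'=\frac{2q\tau_2}{\tau_1^2}\ge\frac{2q}p,\qquad r''\le\frac{4q(\tau_2^2-\tau_1\tau_3)}{\tau_1^3}\le0 .$$

As $r$ is positive and concave, $vH'(v)=v/r(v)$ is nondecreasing. This is convexity in $\log v$. Uniform continuity and monotonicity of $F$ follow from $F=H^{-1}(\min\{H(1),H(D)+\beta\})$ for $D\le1$. Where $D>0$ and $F<1$,
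$$\partial_DF=\frac{r(F)}{r(D)},\qquad\partial_D^2F=\frac{r(F)}{r(D)^2}\big(r'(F)-r'(D)\big)\le0 .$$
Once $F$ reaches 1 it stays constant, so it is concave throughout. ∎

The next lemma is a version of the principle that random projections look Gaussian (Diaconis & Freedman, 1984; Reeves, 2017).

**Lemma A.2** *Let $X\sim\nu$ be a random unit vector with mean $\mu$, covariance $\Sigma$ and total variance $v=1-\|\mu\|^2$. Let $G$ be an independent standard Gaussian $p\times d$ matrix, and put $\mathcal E(\nu)=\mathrm{Ent}(J(GX)\mid G)$. Then $\mathcal E(\nu)-qH(v)\to0$ as $\|\Sigma\|\to0$, uniformly in $d$ and $\nu$.*

**Proof** Let $K_j(c)$ be the probability that two standard Gaussian vectors with cross-covariance $cI_p$ both have label $j$. It is continuous on $[-1,1]$. Put $f_j(G)=\nu\{x:J(Gx)=j\}$, and let $X'$ be an independent copy of $X$. Expanding the square gives
$$E\big(f_j(G)-\gamma_j(G\mu,v)\big)^2=EK_j(\langle X,X'\rangle)-2EK_j(\langle X,\mu\rangle)+K_j(\|\mu\|^2).$$
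Both inner products have mean $\|\mu\|^2$ and variance at most $\|\Sigma\|^2+2\mu^\top\Sigma\mu\le3\|\Sigma\|$. So the right side tends to zero uniformly. Entropy is uniformly continuous on the probability simplex, and the expected entropy of $(\gamma_j(G\mu,v))_j$ is $qH(v)$. ∎

**Lemma A.3** *There is a sequence $\varepsilon_m\to0$, depending only on $\mathscr B$ and $n$, with the following property. Let $X$ be a random unit vector, and let $Q$ be a jointly distributed vector with at most $N$ values. Let $G_1,G_2,\dots$ be standard Gaussian $p\times d$ matrices, independent of each other and of $(X,Q)$. Then some function $\hat X$ of $(G_t,J(G_tX))_{t\le m/q}$ satisfies $\|\hat X\|\le1$ and*
$$E\Big(\|X-\hat X\|^2-F\big(\|X-Q\|^2,(\log N)/m\big)\Big)_+\le\varepsilon_m .$$

**Proof** Put $\beta=(\log N)/m$. If $\beta\ge\log n$, take $\hat X=0$. Assume $\beta<\log n$. Below, $o(1)$ denotes a random variable whose $L^1$ norm tends to zero uniformly in all data except the template.

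Put $D=\min\{1,\lceil m\|X-Q\|^2\rceil/m\}$ and $C=(Q,D)$. Then $C$ has at most $N(m+1)$ values. Let $J_t=J(G_tX)$ and $O_t=(G_i,J_i)_{i\le t}$. Let $\nu_t$ be the law of $X$ given $O_t$, with mean $\mu_t$, covariance $\Sigma_t$ and total variance $v_t$. Primes denote the same objects given $(O_t,C)$. Note that $v_t'\le D$.

*Step 1: the covariances are usually small.* This is a form of the pinning argument of Montanari (2008). Some cell $V$ has nonzero Gaussian centroid, so $\kappa=E[\langle u,\xi\rangle1_V(\xi)]\ne0$ for some unit vector $u$. For every unit vector $x$, we have $E[1_V(Gx)G^\top u]=\kappa x$.

Hence $c(G)=\mathrm{Cov}_{\nu_t}(X,1_V(GX))$ satisfies $E_G[c(G)(G^\top u)^\top]=\kappa\Sigma_t$. Also
$$c(G_{t+1})=E[(\mu_{t+1}-\mu_t)1_V(G_{t+1}X)\mid O_t,G_{t+1}].$$
The coordinates of $G^\top u$ are orthonormal in $L^2$. Bessel's inequality therefore gives $\kappa^2E\|\Sigma_t\|^2\le E\|\mu_{t+1}-\mu_t\|^2$. Summing the martingale increments, and repeating the argument given $C$, we get
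$$\sum_{t\ge0}E\|\Sigma_t\|^2\le\kappa^{-2},\qquad\sum_{t\ge0}E\|\Sigma_t'\|^2\le\kappa^{-2}.\tag{4}$$

*Step 2: an entropy budget along each path.* Let $T=\lfloor m/q\rfloor-\lceil\sqrt m\rceil$. Evaluating probabilities at the realized values, Bayes' rule gives
$$\sum_{t<T}\log\frac{\Pr[J_{t+1}\mid O_t,G_{t+1},C]}{\Pr[J_{t+1}\mid O_t,G_{t+1}]}=\log\frac{\Pr[C\mid O_T]}{\Pr[C]}\le\log\frac1{\Pr[C]} .$$
The right side exceeds $\log(N(m+1))+x$ with probability at most $e^{-x}$.

The variables $-\log\Pr[J_{t+1}\mid O_t,G_{t+1}]-\mathcal E(\nu_t)$ are martingale differences with second moments at most $n^q$. The same holds for their primed versions, in the filtration $(O_t,C)$. Divide by $qT$ and use Lemma A.2 with (4). This gives
$$\frac1T\sum_{t<T}H(v_t)\le\frac1T\sum_{t<T}H(v_t')+\beta+o(1)\le H(D)+\beta+o(1).\tag{5}$$

*Step 3: the estimate.* By (4), there is a deterministic $\tau\in[T,m/q]$ with $E\|\Sigma_\tau\|^2\le\kappa^{-2}m^{-1/2}$. Take $\hat X=\mu_\tau$. Since $\|X\|=1$,
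$$\|X-\mu_t\|^2-v_t=-2\langle X-\mu_t,\mu_t\rangle,$$
which has $L^1$ norm at most $2E\|\Sigma_t\|^{1/2}$. In particular, $\|X-\hat X\|^2=v_\tau+o(1)$.

For $t<T$ we have $v_\tau\le E[\|X-\mu_t\|^2\mid O_\tau]$, so $E(v_\tau-v_t)_+\le2E\|\Sigma_t\|^{1/2}$. By (4), the average of this bound over $t<T$ tends to zero. Since $H$ is increasing and uniformly continuous, (5) yields $H(v_\tau)\le H(D)+\beta+o(1)$. Uniform continuity of $F$ now gives $v_\tau\le F(\|X-Q\|^2,\beta)+o(1)$. ∎

**Lemma A.4** *Fix $n$ and $0<D'<U<1$, and let $\bar\beta=\sup_{\mathscr B}[H_{\mathscr B}(U)-H_{\mathscr B}(D')]$ over $n$-templates. Let $X=A+B+Z$, where the summands are independent centered Gaussian vectors with covariances $(1-U)I_d$, $(U-D')I_d$ and $D'I_d$. Let $J$ be the label of $X$ under an $m$ fold $n$-centers $\mathscr A$. Then, uniformly in $d$ and $\mathscr A$,*
$$E\Big(\log\frac{\gamma_J(A+B,D')}{\gamma_J(A,U)}-m\bar\beta\Big)_+=o(m).$$

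**Proof** Let $\langle u_l,x\rangle=t_l$, $l\le M\le mn^2$, be the bisectors, with unit normals. Let $L$ be spanned by the eigenvectors of $\sum_lu_lu_l^\top$ with eigenvalues above $\sqrt m$. Then $\dim L\le n^2\sqrt m$. Let $T$ be the projection of $X$ on $L$, and let a superscript $\perp$ denote projection on $L^\perp$. For almost every $T$, the restriction of $\mathscr A$ to $T+L^\perp$ is an $n$-template $\mathscr A_T$ with $q=m$, possibly trivial.

Let $(Y,v)$ be $(A,U)$ or $(A+B,D')$, and put $S=-\log\gamma_J(Y,v)$. The variable $T$ is the same in both cases, so it suffices to prove
$$E|S-mH_{\mathscr A_T}(v)|=o(m).\tag{6}$$

*Step 1: conditioning on $T$.* Put $S'=-\log\Pr[J\mid Y,T]=-\log\gamma^T_J(Y^\perp,v)$, where $\gamma^T$ belongs to $\mathscr A_T$. Then $E[S'\mid T]=mH_{\mathscr A_T}(v)\le m\log n$.

The bisectors cut a translate of $L$ into at most $(M+1)^{\dim L}$ regions. Also $T$ and $X^\perp$ are independent given $Y$. Hence
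$$E(S-S')=I(J;T\mid Y)\le\mathrm{Ent}(J\mid X^\perp)\le\dim L\cdot\log(M+1)=o(m).$$
Since $Ee^{S'-S}\le1$, we have $E(S'-S)_+\le1$. Thus $E|S-S'|=o(m)$.

*Step 2: a continuous substitute for $S'$.* For a label $j$, let $\delta_i(x,j)\ge0$ be the largest distance by which $x$ violates one of the half-space constraints of cell $j_i$ of $\alpha_i$. Put
$$\Psi=\min_j\Big\{-\log\gamma^T_j(Y^\perp,v)+m^{1/8}\sum_{i\le m}\delta_i(X,j)\Big\},$$
where $j$ ranges over labels with $\gamma_j^T>0$. Let $j^*$ be a minimizer. Then $0\le\Psi\le S'$.

If $j_i^*\ne J_i$, then either $\delta_i(X,j^*)\ge m^{-1/16}$ or $X$ is within $m^{-1/16}$ of a bisector of $\alpha_i$. The expected number of such indices $i$ is therefore at most
$$m^{-1/16}(E\Psi+M)=O(m^{15/16}).$$
Fano's inequality in each coordinate gives $\mathrm{Ent}(J\mid j^*)=o(m)$. Cross-entropy dominates entropy, so
$$E\Psi\ge\mathrm{Ent}(j^*\mid Y,T)\ge\mathrm{Ent}(J\mid Y,T)-\mathrm{Ent}(J\mid j^*)=ES'-o(m).$$
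Thus $E|S'-\Psi|=o(m)$.

*Step 3: concentration.* Write $Y^\perp=\sqrt{1-v}\,\xi$ and $X^\perp=Y^\perp+\sqrt v\,\xi'$. Given $T$, the variable $\Psi$ is a locally Lipschitz function of $(\xi,\xi')$. Almost everywhere, its gradient is that of a smooth piece attaining the minimum.

By (1), the gradient of the logarithmic term has squared norm at most $2\Psi/v$. The gradient of the penalty has norm $m^{1/8}\|\sum_lc_lu_l^\perp\|$, where $c_l\in\{0,\pm1\}$ and at most $m$ coefficients are nonzero. By the choice of $L$, its square is at most $m^{1/4}\cdot\sqrt m\cdot m$.

The Gaussian Poincaré inequality gives $E\,\mathrm{Var}(\Psi\mid T)=O(m^{7/4})$. Together with Steps 1 and 2, this proves (6). ∎

**Lemma A.5** *Let $\langle u_i,x\rangle=t_i$ be finitely many distinct hyperplanes with unit normals, and let $J$ be the sign pattern of $\xi$. Then*
$$E\|E[\xi\mid J]\|^2\le\sum_i\frac{\varphi(t_i)^2}{\Phi(t_i)\Phi(-t_i)},$$
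*with equality for one hyperplane.*

**Proof** We begin with a one-dimensional claim. Let $Y$ have density proportional to $\varphi(y+t)$ on $y>0$. Let $f_\omega\ge0$ be finitely many log-concave functions on $[0,\infty)$ with $\sum_\omega f_\omega\le1$, $f_\omega(0)>0$ and $\sum_\omega f_\omega(0)=1$. Then
$$\sum_\omega f_\omega(0)\,\frac{E[Yf_\omega(Y)]}{E[f_\omega(Y)]}\le EY.\tag{7}$$

Let $\psi(\lambda)=Ee^{\lambda Y}$. Its derivative increases from $0$ to $\infty$, so we can define an increasing function $\Gamma$ on $(0,\infty)$ by $\Gamma(\psi')=\psi'/\psi$. Let $\mu$, $\sigma^2$ and $\kappa_3$ be the first three cumulants of the law of $Y$ tilted by $e^{\lambda y}$. Then $\Gamma'(\psi')=\sigma^2/\psi''$. The logarithmic derivative of this expression in $\lambda$ is
$$\frac{\kappa_3}{\sigma^2}-\frac{\kappa_3+3\mu\sigma^2+\mu^3}{\sigma^2+\mu^2}=\frac{\mu\,\big[\kappa_3\mu-\sigma^2(3\sigma^2+\mu^2)\big]}{\sigma^2(\sigma^2+\mu^2)} .$$
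Every log-concave law on $\mathbb R$ satisfies $\kappa_3\le2\sigma^3$ (Bubeck & Eldan, 2015). So the display is nonpositive, and $\Gamma$ is concave.

Choose $\lambda_\omega$ with $E[Yf_\omega(Y)]=f_\omega(0)\psi'(\lambda_\omega)$. By log-concavity, the set where $f_\omega(y)\ge f_\omega(0)e^{\lambda_\omega y}$ is an interval containing 0. By the choice of $\lambda_\omega$, its right endpoint $y_0$ lies in $(0,\infty]$. Hence
$$E\big[(1-Y/y_0)\big(f_\omega(Y)-f_\omega(0)e^{\lambda_\omega Y}\big)\big]\ge0,$$
which says that $Ef_\omega(Y)\ge f_\omega(0)\psi(\lambda_\omega)$. The left side of (7) is therefore at most
$$\sum_\omega f_\omega(0)\,\Gamma(\psi'(\lambda_\omega))\le\Gamma\Big(\sum_\omega E[Yf_\omega(Y)]\Big)\le\Gamma(\psi'(0))=EY .$$

Now put $Y_i=\langle u_i,\xi\rangle$. For a sign pattern $s$, the Gaussian divergence theorem gives
$$E[\xi1_{J=s}]=\sum_is_iu_i\,\varphi(t_i)\Pr[J_{-i}=s_{-i}\mid Y_i=t_i],$$
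where the subscript $-i$ omits coordinate $i$. Take the inner product with $E[\xi\mid J=s]$ and sum over $s$:
$$E\|E[\xi\mid J]\|^2=\sum_i\varphi(t_i)\sum_{\epsilon=\pm1}\sum_\omega\Pr[J_{-i}=\omega\mid Y_i=t_i]\ E[\epsilon Y_i\mid J_{-i}=\omega,\ J_i=\epsilon].$$
Only patterns $\omega$ of positive weight are included. Each of them occurs with positive probability on both sides of hyperplane $i$, and their weights sum to 1 because the hyperplanes are distinct.

The functions $f_\omega(y)=\Pr[J_{-i}=\omega\mid Y_i=t_i+\epsilon y]$ are log-concave (Prékopa, 1973). By (7), the sum over $\omega$ is at most $E[\epsilon Y_i\mid J_i=\epsilon]$, with equality when there are no other hyperplanes. Finally,
$$\varphi(t_i)\sum_{\epsilon=\pm1}E[\epsilon Y_i\mid J_i=\epsilon]=\frac{\varphi(t_i)^2}{\Phi(t_i)\Phi(-t_i)} .\qquad∎$$
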